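\documentclass[12pt,reqno]{article}

\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\sh}{\mathsf{h}}
\newcommand{\sz}{\mathsf{z}}
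\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{The Sharp Horizon for Fast Learning Rate Transfer\\
in Deep Linear and Two-Layer Nonlinear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning rate tuned at width $n$ transfers fast if reusing it at infinite width costs much less than the difference between the two tuned losses. \citet{SI} proved fast transfer over $T=o(\sqrt n)$ gradient steps for a linear network with one trainable matrix, whose tangent kernel stays fixed during training. We extend their theorem to networks whose kernel moves: linear networks of any depth and two-layer $\tanh$ networks under $\mu$P. We keep their spectral assumption, and for the new models we require the label scale to lie below a constant independent of $n$ and $T$. (i) Transfer is fast if and only if $T=o(\sqrt n)$. (ii) The optimal learning rate and the logarithm of the tuned excess loss have a joint Gaussian limit along every sequence $T\to\infty$. In the model with one trainable matrix, if $T\gg\sqrt n$, the transfer penalty dominates the loss gap with probability tending to exactly $5/6$. (iii) Repeated extreme eigenvalues do not change the threshold in that model. With two or more trainable matrices, a repeated smallest eigenvalue destroys transfer within $O(\log n)$ steps.
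\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Under the maximal update parameterization ($\mu$P), a network keeps learning features as its width tends to infinity \citep{YH}, and a learning rate selected on a narrow network is often close to optimal on a wide one \citep{Yang}. \citet{Hayou} proved that the optimal learning rate of a deep linear network converges with width. \citet{GWB} observed that the benefit of transfer depends on rates. They called transfer \emph{fast} when the loss caused by not retuning is negligible compared with the effect of width on the tuned loss.

For a fixed number $T$ of steps, \citet{Wen} prove fast transfer in polynomial networks by means of a central limit theorem for Tensor Programs. For $T$ growing with the width $n$, we know of two analyses. \citet{Wen} treat sketched linear regression with a power-law spectrum. \citet{SI} treat a linear network with one trainable hidden matrix on fixed data. They obtain fast transfer and Gaussian limit laws when $T=o(\sqrt n)$, provided that the extreme eigenvalues of the Gram matrix are simple and the labels have a component along each. Their theorem says nothing about longer horizons, and they name deep and nonlinear networks as the next problem.

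Both growing-horizon models are linear in the trainable parameters, so the gradient descent residual is a power of a fixed matrix applied to a fixed vector. Once features are learned, that matrix changes at every step, and it depends on the learning rate being tuned. This raises the following question:
\begin{quote}
\emph{Does fast transfer survive at growing horizons when the kernel evolves, and at which horizon does it stop?}
\end{quote}

\subsection{This Study}

We study the linear network of \citet{Hayou} with $L\ge1$ trainable hidden matrices, and a two-layer $\tanh$ network with both layers trained. The case $L=1$ is the model of \citet{SI}, and there the labels may have any size. For the other models, the first three results below assume that the label scale is below a constant independent of $n$ and $T$.

\begin{itemize}[leftmargin=*]
\item \textbf{A necessary and sufficient condition on the horizon}: Under the spectral assumption of \citet{SI}, transfer is fast if and only if $T=o(\sqrt n)$ (Corollary~\ref{cor:main}). Sufficiency is new for the deep and nonlinear models. Necessity is new for $L=1$ as well.
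\item \textbf{Limit laws at all growing horizons}: One joint Gaussian limit holds for every $T_n\to\infty$. It gives the laws of the transfer gaps below, at, and above the threshold (Theorem~\ref{thm:main}).
\item \textbf{A separation between shallow and deep networks}: For $L=1$, the threshold holds without simplicity of the extreme eigenvalues. For $L\ge2$, if the smallest eigenvalue is repeated, the tuned learning rate already fails to approach its infinite-width value at $T=C\log n$ (Proposition~\ref{prop:repeated}).
\item \textbf{A criterion for labels of any size}: For deep linear networks, the limit law also holds locally under conditions on the infinite-width trajectory that involve no smallness (Theorem~\ref{thm:large}).
\end{itemize}

The bound on the labels does not make the kernel constant. The long-horizon optimum is set by the kernel at the \emph{end} of training, and using the initial kernel in its place can misstate the tuned loss by a factor exponential in $T$ (Proposition~\ref{prop:notlazy}). Appendix~\ref{app:related} discusses further related work and the origins of our tools.

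\section{Problem Setup and Transfer Framework}

\subsection{Models}

Fix $m$, $d$, inputs $X^\top=[x_1\ \cdots\ x_m]\in\R^{d\times m}$, and labels $y\in\R^m$. Both models are trained by full-batch gradient descent (GD) on $(2m)^{-1}\|f_n(X)-y\|^2$, from independent initial weights.

\paragraph{Linear network.} For a fixed $L\ge1$, let
\[
f_n(x)=V^\top W_L\cdots W_1W_0x .
\]
The entries of $W_0\in\R^{n\times d}$, of $W_1,\dots,W_L\in\R^{n\times n}$, and of $V\in\R^n$ start as centered Gaussians with variances $d^{-1}$, $n^{-1}$, and $n^{-2}$. The matrices $W_1,\dots,W_L$ are trained with step size $\eta$, and $W_0,V$ are frozen.

\paragraph{Two-layer $\tanh$ network.} Let
\[
f_n(x)=\frac1n\sum_{i=1}^n v_i\tanh(w_i^\top x),\qquad v_i\sim\mathrm{Unif}[-1,1],\quad w_i\sim\mathcal N(0,d^{-1}I_d).
\]
All weights are trained with the $\mu$P step size $n\eta$. For this model we assume $x_i\ne0$ and $x_i\neq\pm x_j$ for $i\ne j$.

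\subsection{Infinite-width objectives and spectral geometry}

Let $\phi_{n,T}(\eta)$ be the loss after $T$ steps, and let $\phi_{\infty,T}(\eta)$ be its limit in probability as $n\to\infty$ with $T$ and $\eta$ fixed. The tangent kernel \citep{JGH} is the Gram matrix of the gradients of $f_n(x_1),\dots,f_n(x_m)$ in the trainable weights, multiplied by $n$ for the $\tanh$ network. Let $K_t(\eta)$ be its infinite-width limit at step $t$. The existence of these limits in our setting is part of Lemma~\ref{lem:rep}. For the two models, the initial kernel $K=K_0$ is
\[
K=Ld^{-1}XX^\top\qquad\text{and}\qquad K=\E[\nabla\varphi\,\nabla\varphi^\top],
\]
where $\nabla\varphi$ is the Jacobian of $\varphi(v,w)=v\tanh(Xw)\in\R^m$.

Write $K=\sum_{j=1}^r\lambda_jP_j$ with distinct eigenvalues $\lambda_1>\dots>\lambda_r>0$. Let $P=\sum_jP_j$ and $\cH=\range(K)$. Predictions lie in $\cH$, so the part $c_0/(2m)$ of the loss, where $c_0=\|y-Py\|^2$, never changes. We regard all kernels as operators on $\cH$. Set
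\[
\eta_0=\frac{2m}{\lambda_1+\lambda_r},\qquad q_0=\frac{\lambda_1-\lambda_r}{\lambda_1+\lambda_r}.
\]
These are the optimal step size and contraction factor of Richardson iteration for $K/m$ \citep{Saad}.

\subsection{Optimal learning rates and transfer quantities}

Fix a search interval $\cI=[\eta_-,\eta_+]$. For $n\le\infty$, let $\eta_{n,T}$ be the smallest minimizer of $\phi_{n,T}$ on $\cI$,\footnote{\citet{SI} minimize $\phi_{\infty,T}$ over $[0,\infty)$. Their objective is convex, so under their assumptions the two definitions agree for large $T$.} and define the tuned excess loss
\[
\Delta_{n,T}=\phi_{n,T}(\eta_{n,T})-c_0/(2m).
\]

\begin{definition}[\citealp{GWB}]
The loss gap, hyperparameter gap, and transfer suboptimality gap are
\[
a_{n,T}=|\Delta_{n,T}-\Delta_{\infty,T}|,\quad b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|,\quad
c_{n,T}=\phi_{\infty,T}(\eta_{n,T})-\phi_{\infty,T}(\eta_{\infty,T}).
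\]
Transfer is \emph{fast} along $T=T_n$ if $c_{n,T}=o_p(a_{n,T})$.
\end{definition}

Below, $c$ and $C$ are positive constants independent of $n$ and $T$. A Gaussian vector is \emph{nondegenerate} if its covariance matrix is nonsingular.

\section{Main results}

\subsection{Long-horizon structure of the infinite-width objective}

The following are the hypotheses of \citet[Theorem~3.4]{SI}, with the scale of the labels made explicit.

\begin{assumption}\label{asmp}
Let $y=\eps\bar y$, where $\bar y\in\R^m$ and $\eps>0$ do not depend on $n$ or $T$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item We have $r\ge2$, $P_1\bar y\ne0$, $P_r\bar y\neq0$, and $0<\eta_-<\eta_0<\eta_+<2m/\lambda_1$.
\item The eigenvalues $\lambda_1$ and $\lambda_r$ are simple, with unit eigenvectors $u_1$ and $u_r$.
\end{enumerate}
\end{assumption}

When it exists, we call $\bar K(\eta)=\lim_{t\to\infty}K_t(\eta)$ the \emph{terminal kernel}. Let $\Lambda_1(\eta)$ and $\Lambda_r(\eta)$ be its largest and smallest eigenvalues on $\cH$. The formula for $\eta_0$ now becomes an equation,
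\begin{equation}\label{eq:balance}
\eta_*\bigl(\Lambda_1(\eta_*)+\Lambda_r(\eta_*)\bigr)=2m .
\end{equation}
Given a solution, define
\[
q_*=1-\frac{\eta_*\Lambda_r(\eta_*)}{m},\qquad
k_j=\frac1{mq_*}\frac{d}{d\eta}\bigl(\eta\Lambda_j(\eta)\bigr)\Big|_{\eta=\eta_*}\quad(j=1,r).
\]

\begin{theorem}[Terminal-kernel limit of the optimal learning rate]\label{thm:infinite}
Consider either model under Assumption~\ref{asmp}. There is $\eps_0\in(0,\infty]$, depending only on the model, $X$, $\bar y$, and $\cI$, such that the following holds for $\eps<\eps_0$. The terminal kernel exists on $\cI$. Equation~\eqref{eq:balance} has a locally unique solution $\eta_*=\eta_0+O(\eps^2)$, with $q_*\in(0,1)$ and $k_1,k_r>0$. As $T\to\infty$,
\begin{equation}\label{eq:infinite}
\eta_{\infty,T}=\eta_*+O(T^{-1}),\qquad q_*^{-2T}\Delta_{\infty,T}\to C_*\in(0,\infty).
\end{equation}
For the linear network with $L=1$, we have $\eps_0=\infty$, $\eta_*=\eta_0$, and $q_*=q_0$.
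\end{theorem}

The case $L=1$ is due to \citet{SI}. The condition $\eps<\eps_0$ can also be read as a condition on the architecture. Training $f_n$ on $\eps\bar y$ with learning rate $\eta$ gives the same weights as training $\eps^{-1}f_n$ on $\bar y$ with learning rate $\eps^2\eta$. Labels of any size are therefore covered if the output multiplier, a width-independent constant, is large enough.

\subsection{Fast learning-rate transfer at growing horizons}

Put $\tau_n=2T/\sqrt n$, and let
\[
h(u)=\frac{k_re^{k_1u}+k_1e^{-k_ru}}{k_1+k_r}-1 .
\]
This function is strictly convex and vanishes only at its minimizer $u=0$.

\begin{theorem}[Fluctuations and transfer gaps at all growing horizons]\label{thm:main}
The constant $\eps_0$ of Theorem~\ref{thm:infinite} can be chosen, still with $\eps_0=\infty$ for $L=1$, so that the following holds for $\eps<\eps_0$. There is a nondegenerate centered Gaussian pair $(\zeta_1,\zeta_r)$ such that, for every sequence $T=T_n\to\infty$,
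\begin{equation}\label{eq:joint}
\Bigl(\sqrt n(\eta_{n,T}-\eta_{\infty,T}),\ \frac1{\tau_n}\log\frac{\Delta_{n,T}}{\Delta_{\infty,T}}\Bigr)
\dto(\Omega_\eta,\Omega_q):=\Bigl(\frac{\zeta_r-\zeta_1}{k_1+k_r},\ \frac{k_r\zeta_1+k_1\zeta_r}{k_1+k_r}\Bigr).
\end{equation}
In particular, $b_{n,T}=\Theta_p(n^{-1/2})$. The relative gaps $\tilde a=a_{n,T}/\Delta_{\infty,T}$ and $\tilde c=c_{n,T}/\Delta_{\infty,T}$ behave as follows.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\tau_n\to0$, then $(\tilde a/\tau_n,\ \tilde c/\tau_n^2)\dto(|\Omega_q|,\ k_1k_r\Omega_\eta^2/2)$.
\item If $\tau_n\to\tau\in(0,\infty)$, then $(\tilde a,\tilde c)\dto(|e^{\tau\Omega_q}-1|,\ h(\tau\Omega_\eta))$.
\item If $\tau_n\to\infty$, then $\tau_n^{-1}(\log\tilde a,\log\tilde c)\dto(\max\{\Omega_q,0\},\ \max\{k_1\Omega_\eta,-k_r\Omega_\eta\})$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The sharp horizon]\label{cor:main}
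In the setting of Theorem~\ref{thm:main}, transfer is fast if and only if $T=o(\sqrt n)$, and then $c_{n,T}/a_{n,T}=\Theta_p(T/\sqrt n)$. If $T/\sqrt n\to\infty$, then for every $M>0$,
\[
\Prob(c_{n,T}>Ma_{n,T})\to p_*:=1-\Prob(\zeta_1>0,\ \zeta_r>0)\in(1/2,1).
\]
For the linear network, $p_*=5/6$ if $L=1$, and $p_*\to5/6$ as $\eps\to0$ if $L\ge2$.
\end{corollary}

For $L=1$, let $\Xi$ be the Gaussian limit of $\sqrt n$ times the error in the initial kernel. The proof gives
\[
\Omega_\eta=-\frac{2m(u_1^\top\Xi u_1+u_r^\top\Xi u_r)}{(\lambda_1+\lambda_r)^2},\qquad
\Omega_q=\frac{2(\lambda_ru_1^\top\Xi u_1-\lambda_1u_r^\top\Xi u_r)}{\lambda_1^2-\lambda_r^2}.
\]
The main theorem of \citet{SI} is thus the case $L=1$, $\tau_n\to0$.

\subsection{Labels of arbitrary size}

For linear networks, the bound on $\eps$ serves only to verify properties of the infinite-width problem. The next theorem assumes these properties in place of Assumption~\ref{asmp}.

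\begin{theorem}[A criterion without smallness]\label{thm:large}
Consider the linear network with any $L$, $X$, and $y$. Let $\eta_*>0$, and let $e_t$ be the infinite-width limit of $f_n(X)-Py$ after $t$ steps of size $\eta_*$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Suppose that $\sum_t\|e_t\|<\infty$, and that the limiting norms of the features $n^{-1/2}W_\ell\cdots W_0x_i$ and $\sqrt n\,V^\top W_L\cdots W_{\ell+1}$ are bounded in $t$. Then $\bar K(\eta_*)$ exists.
\item Suppose also that $\Lambda_1(\eta_*)>\Lambda_r(\eta_*)>0$ are simple and satisfy \eqref{eq:balance}, and that neither component of $e_t$ along their eigenvectors is $o(q_*^t)$. Then $\bar K$ exists and is analytic near $\eta_*$.
\item Suppose also that $k_1,k_r>0$, and let $\cI$ be a sufficiently short interval with $\eta_*$ in its interior. Then \eqref{eq:infinite} and \eqref{eq:joint} hold with a centered Gaussian pair $(\zeta_1,\zeta_r)$. If this pair is nondegenerate, then \textup{(i)--(iii)} of Theorem~\ref{thm:main} hold, and transfer is fast if and only if $T=o(\sqrt n)$.
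\end{enumerate}
\end{theorem}

\subsection{Repeated eigenvalues and a counterexample to fast transfer}

Whether Assumption~\ref{asmp}(b) is needed depends on the depth.

\begin{proposition}[Repeated extreme eigenvalues]\label{prop:repeated}
Consider the linear network under Assumption~\ref{asmp}\textup{(a)} alone, and let $T\to\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $L=1$. For any multiplicities and any $\eps>0$, transfer is fast if and only if $T=o(\sqrt n)$.
\item Let $L\ge2$, with $\lambda_1$ simple and $\lambda_r$ repeated. For every sufficiently small $\eps>0$, there are $c,C>0$ such that, whenever $C\log n\le T=o(\sqrt n)$,
\[
\liminf_{n\to\infty}\Prob\bigl(b_{n,T}\ge c\ \text{ and }\ c_{n,T}\ge c\,a_{n,T}\bigr)\ge\tfrac12 .
\]
\end{enumerate}
\end{proposition}

In part (b), training raises the kernel more along $P_ry$ than along the rest of the bottom eigenspace. Those other directions become the slowest ones. They carry no residual at infinite width, but have amplitude of order $n^{-1/2}$ at width $n$. After $C\log n$ steps they determine the tuned learning rate.

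\section{Perturbation structure of hyperparameter transfer}

\citet{SI} linearize the loss in the finite-width perturbation, which is accurate only when $T=o(\sqrt n)$. We first extract the exponential decay rates of the nonlinear dynamics, on a fixed neighborhood of the infinite-width model. We then linearize those rates, which do not depend on $T$.

\subsection{Model-specific representation and fluctuations}

We place the networks of all widths in one space. A variable $D$ records the change in the weights, and a statistic $\gamma$ records the initialization. Holomorphic maps are defined on complexified Banach spaces and are always taken to be real at real points. Transposes involve no conjugation.

\begin{lemma}[Width-independent representation]\label{lem:rep}
For each model there are Banach spaces $\mathcal D$ and $\mathcal G$, with $\mathcal G$ separable, random elements $\gamma_n\in\mathcal G$, and a point $\gamma_\infty\in\mathcal G$. There are holomorphic maps $\sff(D,\gamma)\in\cH$ and $\sJ(D,\gamma)\in\mathcal L(\cH,\mathcal D)$, defined near $(0,\gamma_\infty)$, with the following properties. Put $\sA=(\partial_D\sff)\sJ$, and consider the recursion
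\begin{equation}\label{eq:rec}
e_t=\sff(D_t,\gamma)-Py,\qquad D_{t+1}=D_t-\frac\eta m\sJ(D_t,\gamma)e_t,\qquad E_T(\eta,\gamma)=e_T^\top e_T .
\end{equation}
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item Let $D_0=0$. As long as the iterates stay in the domain, $2m\phi_{n,T}(\eta)=c_0+E_T(\eta,\gamma_n)$, and the tangent kernel is $\sA(D_t,\gamma_n)$. This holds for $n=\infty$, and for finite $n$ on an event that does not depend on $\eta,T$ and has probability tending to one.
\item The operator $\sA$ is symmetric. At $(0,\gamma_\infty)$, we have $\sff=0$, $\sA=K$, and $\partial_D\sA[\sJ e]=0$ for all $e\in\cH$.
\item We have $\sqrt n(\gamma_n-\gamma_\infty)\dto\Gamma$, where $\Gamma$ is a centered Gaussian element of $\mathcal G$.
\item Let $\Xi=\partial_\gamma\sA(0,\gamma_\infty)[\Gamma]$. For orthonormal eigenvectors $u,u'\in\cH$ of $K$, the pair $(u^\top\Xi u,u'^\top\Xi u')$ is nondegenerate. For the linear network its correlation is $1/2$.
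\end{enumerate}
For the linear network, $\sff$ and $\sJ$ are continuous polynomials on all of $\mathcal D\times\mathcal G$.
\end{lemma}

The proof is in Appendix~\ref{app:rep}. For the $\tanh$ network, $\gamma_n$ is the empirical measure of the initial neurons. For the linear network, it lists the inner products of all vectors that can be formed by passing forward and backward through the initial weights.

\subsection{A two-mode formulation for horizon-dependent transfer}

We say that the \emph{two-mode condition} holds if there are a compact interval $\cI'\subset\cI$, a point $\eta_*$ in its interior, and numbers $0<\vartheta<q_*<q'$ with the following properties.
\begin{enumerate}[label=\textup{(H\arabic*)}]
\item On a fixed complex neighborhood of $\cI'\times\{\gamma_\infty\}$, each $E_T$ is holomorphic, and uniformly
\[
E_T=\alpha_1\mu_1^{2T}+\alpha_r\mu_r^{2T}+O(\vartheta^{2T})
\]
for holomorphic functions $\alpha_j,\mu_j$ that do not depend on $T$.
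\item On $\cI'\times\{\gamma_\infty\}$, we have $\alpha_j,\mu_j>0$ and $\partial_\eta\mu_r<0<\partial_\eta\mu_1$. At $(\eta_*,\gamma_\infty)$, we have $\mu_1=\mu_r=q_*$.
\item For $\eta\in\cI\setminus\cI'$ and real $\gamma$ near $\gamma_\infty$, we have $E_T\ge c\,(q')^{2T}$.
\end{enumerate}
With derivatives taken at $(\eta_*,\gamma_\infty)$, set
\begin{equation}\label{eq:kzeta}
k_1=\partial_\eta\log\mu_1,\qquad k_r=-\partial_\eta\log\mu_r,\qquad \zeta_j=\partial_\gamma\log\mu_j[\Gamma].
\end{equation}

\begin{proposition}\label{prop:twomode}
Suppose that \textup{(R1)}, \textup{(R3)}, and the two-mode condition hold. Then \eqref{eq:infinite} and \eqref{eq:joint} hold. If $(\zeta_1,\zeta_r)$ is nondegenerate, then \textup{(i)--(iii)} of Theorem~\ref{thm:main} hold, and so does Corollary~\ref{cor:main} apart from its last sentence.
\end{proposition}

\begin{proof}
\emph{Rescaling.} By (H2) and the implicit function theorem, $\mu_1=\mu_r$ has a holomorphic solution $\eta=\hat\eta(\gamma)$ near $\gamma_\infty$, with $\hat\eta(\gamma_\infty)=\eta_*$. Let $\hat q(\gamma)$ be the common value. Put $\Omega_\eta=\partial_\gamma\hat\eta[\Gamma]$ and $\Omega_q=\partial_\gamma\log\hat q[\Gamma]$. The chain rule gives
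\begin{equation}\label{eq:chain}
\Omega_q=\zeta_1+k_1\Omega_\eta=\zeta_r-k_r\Omega_\eta,
\end{equation}
so these are the variables in \eqref{eq:joint}. Define
\[
\psi_T(s,\gamma)=\hat q(\gamma)^{-2T}E_T\bigl(\hat\eta(\gamma)+s/(2T),\gamma\bigr).
\]
By (H1) and Taylor expansion of $\log\mu_j$,
\begin{equation}\label{eq:psi}
\psi_T(s,\gamma)\to\psi(s,\gamma):=\alpha_1e^{k_1s}+\alpha_re^{-k_rs},
\end{equation}
where $\alpha_j,k_j$ are here evaluated at $(\hat\eta(\gamma),\gamma)$. The convergence is uniform for bounded complex $s$ and for $\gamma$ in a fixed complex ball. By Cauchy's estimates, derivatives converge as well.

\emph{Localization.} Let $\gamma$ be real and close to $\gamma_\infty$. By (H2), $\max_j\mu_j\ge\hat q\,e^{c|\eta-\hat\eta|}$ on $\cI'$. Hence $\psi_T\ge ce^{c|s|}-o(1)$ for the corresponding values of $s$. By (H3), $\psi_T\to\infty$ uniformly over the values corresponding to $\cI\setminus\cI'$. Since $\psi_T(0,\gamma)\le C$, every minimizer over $\cI$ has $|s|<M$ for a constant $M$, once $T$ is large.

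On $[-M,M]$, \eqref{eq:psi} gives $\partial_s^2\psi_T\ge c$. So the minimizer $s_T(\gamma)$ is unique, and the minimum $v_T(\gamma)$ is bounded above and away from zero. Both converge to the corresponding quantities for $\psi$. Moreover, $\psi_T$ and $\partial_s\psi_T$ are Lipschitz in $\gamma$, uniformly in $T$. With the curvature bound, this yields
\begin{equation}\label{eq:lip}
|s_T(\gamma)-s_T(\gamma_\infty)|+|\log v_T(\gamma)-\log v_T(\gamma_\infty)|\le C\|\gamma-\gamma_\infty\| .
\end{equation}

\emph{Joint limit.} For $n=\infty$, and for finite $n$ with probability tending to one,
\[
\eta_{n,T}=\hat\eta(\gamma_n)+\frac{s_T(\gamma_n)}{2T},\qquad 2m\Delta_{n,T}=\hat q(\gamma_n)^{2T}v_T(\gamma_n).
\]
Taking $n=\infty$ proves \eqref{eq:infinite}. Let $(U_n,Y_n)$ be the left side of \eqref{eq:joint}. By \eqref{eq:lip} and (R3),
\[
(U_n,Y_n)=\sqrt n\bigl(\hat\eta(\gamma_n)-\eta_*,\ \log\hat q(\gamma_n)-\log q_*\bigr)+O_p(T^{-1}).
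\]
The delta method proves \eqref{eq:joint}.

\emph{The three regimes.} Now suppose that $(\zeta_1,\zeta_r)$, and hence $(\Omega_\eta,\Omega_q)$, is nondegenerate. We have
\[
\tilde a=|e^{\tau_nY_n}-1|,\qquad\tilde c=h_T(\tau_nU_n),\qquad
h_T(u):=\frac{\psi_T(s_T(\gamma_\infty)+u,\gamma_\infty)}{v_T(\gamma_\infty)}-1 .
\]
At the minimizer of $\psi$, its two terms are in the ratio $k_r:k_1$. Thus $h_T\to h$ locally uniformly, with derivatives. Also $h_T(0)=h_T'(0)=0$ and $h''(0)=k_1k_r$. This proves (i) and (ii). For (iii), note that $\eta_{n,T}=\eta_*+U_n/\sqrt n+O(T^{-1})$. Hence (H1) gives
\[
\log(1+\tilde c)=\tau_n\max\{k_1U_n,-k_rU_n\}+o_p(\tau_n).
\]
Since $\Omega_\eta$ and $\Omega_q$ are almost surely nonzero, (iii) follows.

In case (iii), $\tau_n^{-1}\log(\tilde c/\tilde a)$ converges in distribution to $\max\{k_1\Omega_\eta,-k_r\Omega_\eta\}-\max\{\Omega_q,0\}$. The first maximum is almost surely positive, and it equals $\Omega_q-\min\{\zeta_1,\zeta_r\}$ by \eqref{eq:chain}. So the limit is negative when $\min\{\zeta_1,\zeta_r\}>0$, and is almost surely positive otherwise. This gives $p_*$. If $\varrho\in(-1,1)$ is the correlation of $\zeta_1$ and $\zeta_r$, the Gaussian orthant formula gives
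\begin{equation}\label{eq:orthant}
p_*=\frac34-\frac{\arcsin\varrho}{2\pi}\in(1/2,1).
\end{equation}
Finally, (i) gives fast transfer when $\tau_n\to0$. Otherwise a subsequence falls under (ii) or (iii), and along it $\tilde c/\tilde a$ does not tend to zero in probability.
\end{proof}

It remains to verify the two-mode condition and nondegeneracy. We do this in Appendices~\ref{app:dyn} and~\ref{app:main}.

\section{Implications for mechanisms of learning-rate transfer}

\paragraph{Relation to linearized training.}
By \eqref{eq:infinite}, the tuned excess loss has order $q_*^{2T}$. For the dynamics with frozen kernel $K$, it has order $q_0^{2T}$. These rates can differ at every small fixed label scale.

\begin{proposition}\label{prop:notlazy}
Consider the linear network with $L=2$ under Assumption~\ref{asmp}, and suppose $\lambda_1\ge2\lambda_r$. There is $c>0$ such that $q_*\le q_0-c\eps^2$ for all small $\eps$.
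\end{proposition}

The proof is in Appendix~\ref{app:main}. In this example the linearized excess loss is exponentially larger than the true one, so an approximation by linearized training could not resolve the transfer gaps.

\paragraph{Relation to spectral explanations of transfer.}
\citet{Noci} relate transfer to the agreement of leading Hessian eigenvalues across widths. In Proposition~\ref{prop:repeated}(b), the whole tangent kernel is within $O_p(n^{-1/2})$ of its limit, uniformly in time; this follows from Lemma~\ref{lem:stable} and Cauchy's estimate. The learning rate still fails to transfer. Agreement of kernel spectra is therefore not sufficient, because the outcome also depends on which modes carry residual.

\section{Conclusion}

Under an endpoint condition on the spectrum, $T=o(\sqrt n)$ is the exact range of fast transfer for the shallow linear network. At small constant label scale, the same holds for deep linear networks and two-layer $\tanh$ networks. Beyond that range the optimal learning rate still converges at rate $n^{-1/2}$, but the loss valley has width of order $1/T$, which is too narrow for this accuracy.

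Several questions remain. Our constant $\eps_0$ is not explicit, and for large labels we prove only the conditional and local Theorem~\ref{thm:large}. Networks that are both deep and nonlinear are not covered. Finally, the data are fixed, so the leading effect of width is a centered fluctuation. As \citet{Wen} emphasize, such a fluctuation does not make wider networks systematically better.

\appendix

\section{Additional related work}\label{app:related}

\paragraph{Growing horizons.}
The window $T\ll\sqrt n$ also appears in the sketched regression model of \citet{Wen}. Inside it, they give necessary and sufficient conditions on the spectral exponents for a compute-based notion of fast transfer, and they also treat stochastic gradients. Their spectrum accumulates at zero, and neither their results nor ours contain the other. The description of the optimum as a balance of two endpoint modes comes from \citet{SI}.

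\paragraph{Finite-width fluctuations.}
\citet{CCFF} obtain the infinite-width limit of deep linear networks by expanding the iterates in products of the initial matrices and vectors. Their error bounds hold for a fixed number of steps. The split programs of \citet{Wen} similarly separate the random products from the training scalars. Appendix~\ref{app:linear} builds on this idea, and adds a central limit theorem in a norm that controls products of all lengths at once. Fluctuations of two-layer networks were studied by \citet{SS}, \citet{CRBV}, and \citet{DL}. We take the use of a dual Sobolev space from this literature.

\paragraph{Local dynamics.}
Lemma~\ref{lem:stable} is the bootstrap argument familiar from lazy training \citep{COB,Lee}, run with complex parameters. Lemma~\ref{lem:normal} is an asymptotic integration argument of Levinson type; see \citet{BL} for linear difference equations. We prove both in the uniform form that we need.

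\section{Representation and finite-width fluctuations}\label{app:rep}

\subsection{Proof of Lemma~\ref{lem:rep} for the linear network}\label{app:linear}

In this subsection, $W_\ell$ denotes the initial matrix. Let $z_0=\sqrt nV$, and let $z_1,\dots,z_d$ be the columns of $\sqrt{d/n}\,W_0$. These are independent $\mathcal N(0,I_n/n)$ vectors.

A \emph{word} $\omega$ consists of a seed $i\in\{0,\dots,d\}$ and a nearest-neighbor walk of length $|\omega|$ on $\{0,\dots,L\}$. The walk starts at $L$ if $i=0$, and at $0$ otherwise. The vector $z_\omega$ is obtained from $z_i$ by applying $W_\ell$ for each step $\ell-1\to\ell$, and $W_\ell^\top$ for each step $\ell\to\ell-1$. Let $S_\ell$ and $S_\ell^*$ append these two steps to a word. For words ending at the same layer, put
\[
\gamma_n(\omega,\omega')=z_\omega^\top z_{\omega'}=z_i^\top Mz_j .
\]
Here $i,j$ are the seeds, and $M$ is a product of $k=|\omega|+|\omega'|$ factors $W_\ell$ or $W_\ell^\top$.

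\paragraph{Step 1: traces.}
We use the bound $\Prob(\|W_\ell\|>2+t)\le e^{-nt^2/2}$ for $t\ge0$ \citep{DS}. It shows that $\mathcal E_n=\{\max_{\ell\ge1}\|W_\ell\|\le3\}$ has probability tending to one, and that $\E\max_{\ell\ge1}\|W_\ell\|^p\le C^p$ for integers $0\le p\le2n$.

Let $M$ be any product of $k\ge1$ such factors, and let $\mathfrak m_n=\E\,n^{-1}\tr M$. By Wick's formula, $\mathfrak m_n$ is a Laurent polynomial in $n$ with nonnegative coefficients. It is at most $C^k$ for $n\ge k$, so it is a polynomial in $1/n$. Let $\mathfrak m_\infty\in[0,C^k]$ be its constant term. Comparing term by term with width $k$ gives
\[
0\le\mathfrak m_n-\mathfrak m_\infty\le(k/n)\,\mathfrak m_k\le kC^k/n\qquad(n\ge k).
\]
For $n\ge k$, the Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}(n^{-1}\tr M)\le k^2n^{-2}\,\E\max_{\ell\ge1}\|W_\ell\|^{2k-2}\le k^2C^{2k}/n^2 .
\]
For $n<k$, on $\mathcal E_n$ we have $|n^{-1}\tr M-\mathfrak m_\infty|\le(k/n)(3^k+C^k)$. After enlarging $C$, we obtain for all $n$ and $k$ that
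\begin{equation}\label{eq:trace}
\E\bigl[\,|n^{-1}\tr M-\mathfrak m_\infty|\,;\mathcal E_n\bigr]\le C^k/n .
\end{equation}
For the empty product, set $\mathfrak m_\infty=1$.

\paragraph{Step 2: the central limit theorem.}
Define $\gamma_\infty(\omega,\omega')=\delta_{ij}\mathfrak m_\infty$. Note for later use that
\begin{equation}\label{eq:positive}
\gamma_\infty(\omega,\omega')\ge0,\quad\text{with equality when the seeds differ.}
\end{equation}
Given $W_1,\dots,W_L$, the variable $z_i^\top Mz_j$ has mean $\delta_{ij}n^{-1}\tr M$ and variance at most $2\|M\|^2/n$. With \eqref{eq:trace}, this gives
\begin{equation}\label{eq:entry}
\sqrt n\,\E\bigl[\,|\gamma_n(\omega,\omega')-\gamma_\infty(\omega,\omega')|\,;\mathcal E_n\bigr]\le C^{k+1}.
\end{equation}
There are at most $(d+1)^2(k+1)2^k$ pairs of total length $k$. Fix $R>2C$. Let $\mathcal G$ be the space of symmetric arrays that satisfy $\gamma(S_\ell\omega,\omega')=\gamma(\omega,S_\ell^*\omega')$ and
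\[
\|\gamma\|:=\sum_{\omega,\omega'}R^{-|\omega|-|\omega'|}|\gamma(\omega,\omega')|<\infty .
\]
It is a closed subspace of a weighted $\ell^1$ space. Redefine $\gamma_n=\gamma_\infty$ outside $\mathcal E_n$. By \eqref{eq:entry}, the entries of total length above $k$ contribute to $\sqrt n\,\E\|\gamma_n-\gamma_\infty\|$ an amount that tends to zero as $k\to\infty$, uniformly in $n$. So (R3) reduces to finite-dimensional convergence.

A finite linear combination of entries of $\gamma_n$ has the form $z^\top Qz$. Here $z$ stacks $z_0,\dots,z_d$, and $Q$ is symmetric with blocks that are polynomials in $W_\ell,W_\ell^\top$. Given $Q$, with eigenvalues $s_i$, the variable $\sqrt n(z^\top Qz-n^{-1}\tr Q)$ has the law of $n^{-1/2}\sum_is_i(g_i^2-1)$ for independent standard Gaussians $g_i$. We have $\|Q\|=O_p(1)$. By \eqref{eq:trace}, $n^{-1}\tr Q$ and $n^{-1}\tr Q^2$ are within $O_p(1/n)$ of deterministic limits. Lyapunov's theorem gives a centered Gaussian limit with variance $\lim2n^{-1}\tr Q^2$. This proves (R3).

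\paragraph{Step 3: the dynamics.}
Let $\mathcal X_\ell$ be the $\ell^1$ space spanned by the words ending at $\ell$, with $\|\omega\|=R^{|\omega|}$. The maps $S_\ell,S_\ell^*$ have norm $R$. Each $\gamma\in\mathcal G$ is a bilinear form on $\mathcal X_\ell$ of norm at most $\|\gamma\|$. Let $\mathcal D$ be the $\ell^1$ space spanned by the symbols $\omega\otimes\omega'$, with norm $R^{|\omega|+|\omega'|}$, where $\omega$ ends at $\ell$ and $\omega'$ ends at $\ell-1$ for some $1\le\ell\le L$. Summing over the pairs belonging to layer $\ell$, define
\[
\sW_\ell\xi=S_\ell\xi+\sum D(\omega,\omega')\gamma(\omega',\xi)\,\omega,\qquad
\sW_\ell^*\xi=S_\ell^*\xi+\sum D(\omega,\omega')\gamma(\omega,\xi)\,\omega' .
\]
These operators have norm at most $R+\|D\|\|\gamma\|$, and they are adjoint with respect to $\gamma$. Let $\sz_i$ be the word of length zero with seed $i$. For $e\in\cH$, define
\begin{gather*}
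\sh_0[e]=d^{-1/2}\sum_{i=1}^d(X^\top e)_i\sz_i,\quad \sh_\ell[e]=\sW_\ell\sh_{\ell-1}[e],\qquad
\sg_L=\sz_0,\quad\sg_{\ell-1}=\sW_\ell^*\sg_\ell,\\
e^\top\sff=\gamma(\sg_L,\sh_L[e]),\qquad \sJ e=\sum_{\ell=1}^L\sg_\ell\otimes\sh_{\ell-1}[e].
\end{gather*}
These are continuous polynomials in $(D,\gamma)$. Differentiating and using adjointness gives
\begin{equation}\label{eq:kernel}
e^\top\sA e'=\sum_{\ell=1}^L\gamma(\sg_\ell,\sg_\ell)\,\gamma(\sh_{\ell-1}[e],\sh_{\ell-1}[e']).
\end{equation}

On $\mathcal E_n$, take $\gamma=\gamma_n$ and substitute $z_\omega$ for $\omega$. Then $\sW_\ell$ becomes $W_\ell+\sum D(\omega,\omega')z_\omega z_{\omega'}^\top$, the vector $\sff$ becomes the prediction, and $\sJ e$ becomes the gradient of $e^\top f_n(X)$. Since $X^\top(y-Py)=0$, the recursion \eqref{eq:rec} is GD. This proves (R1) for finite $n$. The case $n=\infty$ follows from continuity in $\gamma$.

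By \eqref{eq:kernel}, $\sA$ is symmetric. At $(0,\gamma_\infty)$, the two factors in each summand are $1$ and $d^{-1}e^\top XX^\top e'$, so $\sA=K$. The quantities $\sff$ and $\partial_D\sA[\sJ e]$ at $(0,\gamma_n)$ change sign under $V\mapsto-V$ on $\mathcal E_n$. Their deterministic limits are therefore zero. This proves (R2).

\paragraph{Step 4: nondegeneracy.}
Let $u,u'$ have eigenvalues $\lambda,\lambda'$. Put $z=\sqrt{L/(n\lambda)}\,W_0X^\top u$, and define $z'$ likewise. Since $X^\top u\perp X^\top u'$, the vectors $z_0,z,z'$ are independent $\mathcal N(0,I_n/n)$. Linearizing \eqref{eq:kernel} gives
\[
u^\top\sA(0,\gamma_n)u-\lambda=\frac\lambda L\bigl[(z_0^\top Q_0z_0-L)+(z^\top Q_1z-L)\bigr]+O_p(1/n),
\]
and similarly for $u'$, where
\[
Q_0=\sum_{\ell=1}^L(W_L\cdots W_{\ell+1})(W_L\cdots W_{\ell+1})^\top,\qquad
Q_1=\sum_{\ell=1}^L(W_{\ell-1}\cdots W_1)^\top(W_{\ell-1}\cdots W_1).
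\]
These two matrices have the same law, and both dominate $I_n$. By Step 2, the three centered quadratic forms, multiplied by $\sqrt n$, converge to independent Gaussians $G_0,G,G'$ with a common variance of at least $2$. Thus $u^\top\Xi u=\lambda(G_0+G)/L$ and $u'^\top\Xi u'=\lambda'(G_0+G')/L$ in joint law. This proves (R4).\qed

\subsection{Proof of Lemma~\ref{lem:rep} for the $\tanh$ network}

Put $\sigma(w)=\tanh(Xw)$. Its $m$ coordinates are linearly independent over $\mathbb C$. To see this, choose $w$ so that the numbers $|w^\top x_i|$ are distinct and nonzero. In a nontrivial combination of the functions $t\mapsto\tanh(tw^\top x_i)$, the poles nearest the origin cannot cancel. Hence $K\succeq\E\sigma\sigma^\top\succ0$ and $\cH=\R^m$.

Let $\Theta=[-1,1]\times\R^d$. Let $\mathcal A$ be the Banach algebra of functions on $\Theta$ with bounded continuous derivatives up to order $d+1$. Let $\mathcal W$ be the Sobolev space with squared norm
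\[
\sum_{|\nu|\le d+1}\int_\Theta|\partial^\nu F|^2(1+\|w\|)^{-2d}\,dv\,dw .
\]
The weight is integrable, so $\mathcal A$ embeds continuously in $\mathcal W$. Take $\mathcal G=\mathcal W^*$. By Sobolev embedding on cubes, the point mass $\delta_{(v,w)}$ depends continuously on $(v,w)$ in $\mathcal G$ and has norm at most $C(1+\|w\|)^d$. Let $\gamma_n=n^{-1}\sum_i\delta_{(v_i,w_i)}$ at initialization, and let $\gamma_\infty$ be its mean. The central limit theorem for square-integrable i.i.d.\ elements of a separable Hilbert space gives (R3).

Let $\mathcal D=\mathcal A^{d+1}$, and regard $D(\theta)$ as the displacement of a neuron initialized at $\theta\in\Theta$. Define
\[
\sff(D,\gamma)=\gamma\bigl(\varphi\circ(\mathrm{id}+D)\bigr),\qquad \sJ(D,\gamma)e=\bigl(\nabla\varphi\circ(\mathrm{id}+D)\bigr)^\top e .
\]
The function $\tanh$ is bounded on the strip $|\operatorname{Im}t|\le3/2$. Cauchy's estimates therefore bound the $\mathcal A$-norms of $\tanh^{(k)}(w^\top x_i)$ and $\tanh^{(k+1)}(w^\top x_i)$ by $Ck!$. Also $v\in\mathcal A$. So the Taylor series in $D$ of both compositions converge in $\mathcal A$ for small $\|D\|$, and $\sff,\sJ$ are holomorphic.

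Evaluating \eqref{eq:rec} at the initial neurons gives GD, and $\sA=\gamma\bigl((\nabla\varphi\nabla\varphi^\top)\circ(\mathrm{id}+D)\bigr)$. With continuity in $\gamma$, this proves (R1). At $D=0$, the integrands of $\sff$ and $\partial_D\sA[\sJ e]$ are odd in $v$. This proves (R2).

The pair in (R4) has the covariance of $(\|\nabla\varphi^\top u\|^2,\|\nabla\varphi^\top u'\|^2)$. Suppose that a combination with coefficients $(s,s')\ne0$ is almost surely constant. By continuity it is constant on $\Theta$. Setting $v=0$, and evaluating the constant at $w=0$, gives $s(u^\top\sigma)^2+s'(u'^\top\sigma)^2\equiv0$. This expression is the product of the two analytic functions $(\sqrt s\,u\pm\sqrt{-s'}\,u')^\top\sigma$. One of them must vanish identically, which contradicts linear independence. This proves (R4).\qed

\section{Large-horizon analysis of the nonlinear dynamics}\label{app:dyn}

Fix a real point $p^\circ=(D^\circ,\gamma_\infty,y^\circ)$ with $\sff(D^\circ,\gamma_\infty)=Py^\circ$, and let $K^\circ=\sA(D^\circ,\gamma_\infty)$. We run \eqref{eq:rec} with complex data $p=(D_0,\gamma,y)$, and write $\beta=\|p-p^\circ\|$.

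\begin{lemma}[Geometric convergence]\label{lem:stable}
Let $\mathcal U\subset\mathbb C$ be bounded, with $\sup_{\eta\in\mathcal U}\|I-\eta K^\circ/m\|<\rho<1$. For small $\beta$, uniformly in $\eta\in\mathcal U$ and $t\ge0$,
\begin{equation}\label{eq:stable}
\|e_t\|\le C\beta\rho^t,\qquad\|D_t-D^\circ\|\le C\beta,\qquad
\|e_{t+1}-(I-\eta K^\circ/m)e_t\|\le C\beta\|e_t\| .
\end{equation}
The iterates converge uniformly to a limit $D_\infty$. With $A=\sA(D_\infty,\gamma)$ and $B=I-\eta A/m$,
\begin{equation}\label{eq:quadratic}
\|e_{t+1}-Be_t\|\le C\beta^2\rho^{2t}.
\end{equation}
\end{lemma}

\begin{proof}
On a small ball around $(D^\circ,\gamma_\infty)$, the maps $\sff,\sJ$ and their first two derivatives are bounded. Thus $\|e_0\|\le C_1\beta$. While the iterates stay in this ball, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\|D_{t+1}-D_t\|\le C_1\|e_t\|,\qquad\|e_{t+1}-(I-\eta\sA(D_t,\gamma)/m)e_t\|\le C_1\|e_t\|^2 .
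\end{equation}
Suppose $\|e_s\|\le C_1\beta\rho^s$ for $s\le t$. Then $\|D_s-D^\circ\|\le\beta+C_1^2\beta/(1-\rho)$ for $s\le t+1$. For small $\beta$ these iterates lie in the ball, and $\sA(D_t,\gamma)=K^\circ+O(\beta)$. This gives the last bound in \eqref{eq:stable}, and hence $\|e_{t+1}\|\le\rho\|e_t\|$. Induction proves \eqref{eq:stable}. Summing the increments gives $\|D_t-D_\infty\|\le C\beta\rho^t$. Inserting this in \eqref{eq:taylor} proves \eqref{eq:quadratic}.
\end{proof}

\begin{lemma}[Expansion in terminal modes]\label{lem:normal}
Let $\eta^\circ>0$. Suppose that $B^\circ=I-\eta^\circ K^\circ/m$ has norm $q\in(0,1)$, and has eigenvalues $-q$ and $q$ with projectors $P_1^\circ$ and $P_r^\circ$. Let $\Pi_1,\Pi_r$ be the spectral projectors of $B$ for its eigenvalues near $-q$ and near $q$. On a complex neighborhood of $(\eta^\circ,p^\circ)$, the operators $B,\Pi_1,\Pi_r$ are holomorphic, and there are holomorphic vectors
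\[
\xi_j=\Pi_j\xi_j=P_j^\circ e_0+O(\beta^2)\qquad(j=1,r)
\]
and a constant $\vartheta<q$ such that, uniformly,
\begin{equation}\label{eq:normal}
e_T=B^T(\xi_1+\xi_r)+O(\vartheta^T),\qquad
E_T=\xi_1^\top B^{2T}\xi_1+\xi_r^\top B^{2T}\xi_r+O(\vartheta^{2T}).
\end{equation}
\end{lemma}

\begin{proof}
Choose $\vartheta_1<\vartheta_2<q$ so that $\vartheta_1$ exceeds $q^2$ and the moduli of all eigenvalues of $B^\circ$ other than $\pm q$. Apply Lemma~\ref{lem:stable} on a small disc around $\eta^\circ$, with $\rho=\sqrt{\vartheta_1}$. Then $D_\infty$ is a uniform limit of holomorphic maps, so $B$ is holomorphic. By contour integration, so are $\Pi_j$ and $N_j=(B|_{\range\Pi_j})^{-1}\Pi_j$. Since $A=K^\circ+O(\beta)$, we have $\Pi_j=P_j^\circ+O(\beta)$. Put $\Pi'=I-\Pi_1-\Pi_r$. On a small neighborhood, $\|B\Pi'\|\le\vartheta_1$ and $\|N_j\|\le1/\vartheta_2$.

Let $\nu_t=e_{t+1}-Be_t$, so that $\|\nu_t\|\le C\beta^2\vartheta_1^t$. Define
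\[
\xi_j=\Pi_je_0+\sum_{t\ge0}N_j^{t+1}\nu_t .
\]
The series converges uniformly and is $O(\beta^2)$. From $e_T=B^Te_0+\sum_{t<T}B^{T-1-t}\nu_t$, we obtain
\[
\Pi_je_T-B^T\xi_j=-\sum_{t\ge T}N_j^{t+1-T}\nu_t=O(\vartheta_1^T),\qquad \Pi'e_T=O(T\vartheta_1^T).
\]
This proves the first expansion with error $O(\vartheta_2^T)$. Since $B$ is symmetric, so are its spectral projectors, and $\xi_1^\top B^{2T}\xi_r=0$. Choose $\vartheta\in(\sqrt{\vartheta_2q},q)$, and shrink the neighborhood until $\vartheta_2\|B\|\le\vartheta^2$. Expanding $e_T^\top e_T$ gives the second formula.
\end{proof}

\section{Proofs of the transfer theorems}\label{app:main}

\subsection{Proof of Theorems~\ref{thm:infinite} and~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:small}

We verify the hypotheses of Proposition~\ref{prop:twomode}. Steps 1 and 2 use only Assumption~\ref{asmp}(a).

\paragraph{Step 1: expansion near $\eta_0$.}
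Take $p^\circ=(0,\gamma_\infty,0)$ and $D_0=0$, so that $K^\circ=K$. Lemma~\ref{lem:stable} applies with $\mathcal U=\cI$, and shows that $\bar K$ exists on $\cI$ for small $\eps$. Lemma~\ref{lem:normal} applies with $\eta^\circ=\eta_0$ and $q=q_0$. Fix a small $\delta>0$, independent of $\eps$, such that its conclusions hold for complex $|\eta-\eta_0|\le2\delta$ and small $\beta$. We also require that $\cI'=[\eta_0-\delta,\eta_0+\delta]$ lie in $\cI\cap(m/\lambda_1,m/\lambda_r)$.

By \eqref{eq:stable}, $D_\infty=-(\eta/m)\sJ(0,\gamma_\infty)\sum_te_t+O(\beta^2)$. So (R2) gives
\[
A=K+\partial_\gamma\sA(0,\gamma_\infty)[\gamma-\gamma_\infty]+O(\beta^2).
\]
Put $y=\eps\bar y$, and apply Cauchy's estimate on a ball of radius $\eps$ in $\gamma$. At $\gamma=\gamma_\infty$, uniformly on the disc, we get
\begin{equation}\label{eq:smallexp}
A=\bar K(\eta)=K+O(\eps^2),\qquad\partial_\gamma A[\Gamma]=\Xi+O(\eps\|\Gamma\|),\qquad\xi_j=-\eps P_j\bar y+O(\eps^2).
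\end{equation}

\paragraph{Step 2: a lower bound away from $\eta_0$.}
Let $\eta\in\cI\setminus\cI'$. Take $j=r$ if $\eta<\eta_0$ and $j=1$ otherwise, and put $\mu=|1-\eta\lambda_j/m|$. There is $g>0$, independent of $\eta$ and $\eps$, such that
\[
\mu\ge q_0+2g,\qquad|1-\eta\lambda_i/m|\le\mu-2g\quad(i\ne j).
\]
Let $M=2\|\bar y\|/\min\{\|P_1\bar y\|,\|P_r\bar y\|\}$, and consider the cone $\|e-P_je\|\le M\|P_je\|$. For real $\gamma$ close enough to $\gamma_\infty$, depending on $\eps$, the vector $e_0$ lies in this cone and $\|P_je_0\|\ge\eps\|P_j\bar y\|/2$. Take $\beta$ so small that $C\beta(1+M)\le g$, with $C$ from \eqref{eq:stable}. If $e_t$ is in the cone, then
\[
\|P_je_{t+1}\|\ge(\mu-g)\|P_je_t\|,\qquad
\|e_{t+1}-P_je_{t+1}\|\le\bigl(M(\mu-2g)+g\bigr)\|P_je_t\| .
\]
Since $M\ge1$, the vector $e_{t+1}$ is also in the cone. Therefore (H3) holds with $q'=q_0+g$.

\paragraph{Step 3: the two modes.}
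Under Assumption~\ref{asmp}(b), the projectors $\Pi_j$ have rank one. Let $-\mu_1$ and $\mu_r$ be the corresponding eigenvalues of $B$, and let $\alpha_j=\xi_j^\top\xi_j$. Then \eqref{eq:normal} gives (H1). At $\gamma_\infty$, \eqref{eq:smallexp} gives $\alpha_j=\eps^2\|P_j\bar y\|^2+O(\eps^3)$ and
\[
\mu_1=\frac{\eta\Lambda_1(\eta)}m-1=\frac{\eta\lambda_1}m-1+O(\eps^2),\qquad
\mu_r=1-\frac{\eta\Lambda_r(\eta)}m=1-\frac{\eta\lambda_r}m+O(\eps^2).
\]
By Cauchy's estimate, the $\eta$-derivatives of the errors are also $O(\eps^2)$ on $\cI'$. For small $\eps$, the two functions are therefore strictly monotone, and they cross once, at $\eta_*=\eta_0+O(\eps^2)$. The crossing equation is \eqref{eq:balance}, and the common value $q_*=q_0+O(\eps^2)$ lies in $(\vartheta,q')$. This proves (H2). The two definitions of $k_j$ agree.

\paragraph{Step 4: nondegeneracy.}
First-order perturbation of simple eigenvalues, with \eqref{eq:kzeta} and \eqref{eq:smallexp}, gives
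\begin{equation}\label{eq:zeta}
(\zeta_1,\zeta_r)=\frac{\eta_0}{mq_0}\bigl(u_1^\top\Xi u_1,\ -u_r^\top\Xi u_r\bigr)+O(\eps\|\Gamma\|).
\end{equation}
Fernique's theorem gives $\E\|\Gamma\|^2<\infty$. So (R4) implies nondegeneracy for small $\eps$. For the linear network, the correlation tends to $-1/2$ as $\eps\to0$, and \eqref{eq:orthant} gives $p_*\to3/4+1/12=5/6$.

\paragraph{Step 5: the case $L=1$.}
Here $\sff$ is affine in $D$ and $\sJ$ is constant. So $e_T=B^Te_0$ for every $y$, with $A=\sA(0,\gamma)$. Spectral decomposition gives \eqref{eq:normal} with $\xi_j=\Pi_je_0$. Step 2 applies with $\|\gamma-\gamma_\infty\|$ in place of $\beta$. The formulas in \eqref{eq:smallexp}, Step 3, and \eqref{eq:zeta} hold without error terms. Hence $\eps$ is unrestricted and $p_*=5/6$.\qed

\subsection{Proof of Theorem~\ref{thm:large}}

Work first at $(\eta_*,\gamma_\infty)$, in the notation of Appendix~\ref{app:linear}. Summing \eqref{eq:rec} gives
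\begin{align*}
\sh_\ell^{(t)}[e]&=S_\ell\sh_{\ell-1}^{(t)}[e]-\frac{\eta_*}m\sum_{s<t}\gamma_\infty\bigl(\sh_{\ell-1}^{(s)}[e_s],\sh_{\ell-1}^{(t)}[e]\bigr)\,\sg_\ell^{(s)},\\
\sg_{\ell-1}^{(t)}&=S_\ell^*\sg_\ell^{(t)}-\frac{\eta_*}m\sum_{s<t}\gamma_\infty\bigl(\sg_\ell^{(s)},\sg_\ell^{(t)}\bigr)\,\sh_{\ell-1}^{(s)}[e_s].
\end{align*}
The form $\gamma_\infty$ is positive semidefinite, being a limit of Gram arrays. By Cauchy--Schwarz and the hypothesis in (a), the two inner products are at most $C\|e_s\|\|e\|$ and $C$ in modulus. Let $N_t$ be the largest $\mathcal X_\ell$-norm of $\sg_\ell^{(t)}$ and $\sh_\ell^{(t)}[e]$, over all $\ell$ and unit $e$. Iterating over the layers gives $N_t\le C+C\sum_{s<t}\|e_s\|N_s$. By Gr\"onwall's inequality, $N_t$ is bounded. Hence $\sum_t\|D_{t+1}-D_t\|<\infty$, and $D_t$ converges to some $D^\circ$ with $\sff(D^\circ,\gamma_\infty)=Py$. This proves (a).

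Under (b), Lemma~\ref{lem:normal} applies at $p^\circ=(D^\circ,\gamma_\infty,y)$, with $\eta^\circ=\eta_*$ and $q=q_*$. Choose $t_0$ so that $(\eta_*,D_{t_0},\gamma_\infty,y)$ lies in the neighborhood given by that lemma. The iterate $D_{t_0}$ is a continuous polynomial in $(\eta,\gamma)$. We may therefore restart from it for all $(\eta,\gamma)$ near $(\eta_*,\gamma_\infty)$. This proves (b), and gives (H1) with $\alpha_j=\mu_j^{-2t_0}\xi_j^\top\xi_j$.

At $(\eta_*,\gamma_\infty)$ we have $\mu_1=\mu_r=q_*$. Also $\xi_j\ne0$, since otherwise \eqref{eq:normal} would make the corresponding component of $e_t$ be $o(q_*^t)$. With $k_1,k_r>0$, this gives (H2) on a short interval. Taking $\cI=\cI'$ makes (H3) vacuous. Proposition~\ref{prop:twomode} proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:notlazy}}

Work at $(\eta_*,\gamma_\infty)$ and write $|\xi|^2=\gamma_\infty(\xi,\xi)$. Fix $j\in\{1,r\}$, and put $y_j=u_j^\top y$ and $\theta_j=1-\eta_*\lambda_j/m$. For $L=2$, formula \eqref{eq:kernel} gives
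\[
u_j^\top\sA u_j=\tfrac12\lambda_j|\sg_1|^2+|\sh_1[u_j]|^2 .
\]
Initially $|\sh_1[u_j]|^2=\lambda_j/2$. One GD step adds $\frac12s_t\sg_1$ to $\sh_1[u_j]$, where $s_t=-(1-\theta_j)u_j^\top e_t$. Since $\gamma_\infty(\sg_1,\sh_1[u_j])=u_j^\top\sff$, the squared norm changes by
\[
s_t(y_j+u_j^\top e_t)+\tfrac14s_t^2|\sg_1|^2 .
\]
By \eqref{eq:stable}, $u_j^\top e_t=-y_j\theta_j^t+O(\eps^2t\rho^t)$ and $|\sg_1|^2=1+O(\eps)$. Also $\Lambda_j=u_j^\top\bar Ku_j+O(\eps^4)$ by \eqref{eq:smallexp}. Summing over $t$ gives
\[
\frac{\Lambda_j}{\lambda_j}=\frac{1+|\sg_1^{(\infty)}|^2}2+\frac{y_j^2}{\lambda_j}\cdot\frac{1+3\theta_j}{4(1+\theta_j)}+O(\eps^3).
\]
The first term does not depend on $j$. We have $\theta_1=-q_0+O(\eps^2)$, $\theta_r=q_0+O(\eps^2)$, and $q_0\ge1/3$. Hence $\Lambda_1/\lambda_1\le\Lambda_r/\lambda_r-c\eps^2$. The claim follows from $q_*=(\Lambda_1-\Lambda_r)/(\Lambda_1+\Lambda_r)$.\qed

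\section{Repeated eigenvalues and the counterexample}

\subsection{Proof of Proposition~\ref{prop:repeated}(a)}

For $p=(e,A)$, write $F_T(\eta,p)=e^\top(I-\eta A/m)^{2T}e$. Then $E_T(\eta,\gamma_n)=F_T(\eta,p_n)$, where $p_n=(e_0,A_n)$ and $A_n=\sA(0,\gamma_n)$. This pair is within $O_p(n^{-1/2})$ of $p_\infty=(-Py,K)$. With probability tending to one, the components of $e_0$ in the top and bottom eigenvalue clusters of $A_n$ have norm at least $c$.

\paragraph{Sufficiency.}
Let $T=o(\sqrt n)$. Then $\|p_n-p_\infty\|\le1/T$ with probability tending to one. On these events,
\[
F_T(\eta_0,p_n)\le Cq_0^{2T},\qquad F_T(\eta,p_n)\ge c\,(q_0+c|\eta-\eta_0|-C/T)^{2T}\quad(\eta\in\cI).
\]
So $\eta_{n,T}$ lies in a window $|\eta-\eta_0|\le M/T$, where $M$ is a large constant.

Let $O$ be the reflection equal to $I$ on $\cH'=\operatorname{span}\{P_1y,\dots,P_ry\}$ and to $-I$ on its orthogonal complement. The map $(e,A)\mapsto(Oe,OAO)$ preserves $F_T$ and fixes $p_\infty$. Split $p_n=p_n'+p_n''$ into its even and odd parts under this map, so that $\|p_n''\|=O_p(n^{-1/2})$. The polynomial $s\mapsto F_T(\eta,p_n'+sp_n'')$ is even. For $\eta$ in the window and complex $s$ with $\|sp_n''\|\le1/T$, it is bounded by $Cq_0^{2T}$. The Schwarz lemma gives, uniformly on the window,
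\begin{equation}\label{eq:pinch}
|F_T(\eta,p_n)-F_T(\eta,p_n')|=O_p(q_0^{2T}T^2/n).
\end{equation}

Now $F_T(\cdot,p_n')$ is the objective of the problem compressed to $\cH'$, where $K$ has simple eigenvalues. Its infinite-width limit is unchanged. By Step 5 of Appendix~\ref{app:small} and (R4), Proposition~\ref{prop:twomode} applies to it with a nondegenerate limit. By \eqref{eq:psi}, its second derivative on the window has order $T^2q_0^{2T}$, as does that of $\phi_{\infty,T}$. So \eqref{eq:pinch} changes the minimum by $O_p(q_0^{2T}T^2/n)$ and the minimizer by $O_p(n^{-1/2})$. It follows that
\[
a_{n,T}=\Theta_p(q_0^{2T}T/\sqrt n),\qquad c_{n,T}=O_p(q_0^{2T}T^2/n),
\]
and transfer is fast.

\paragraph{Necessity.}
Suppose $T\ge\tau\sqrt n$ along a subsequence, with $\tau>0$. We have $\Delta_{\infty,T}=\Theta(q_0^{2T})$. Considering the top mode, we can fix $M'$ so that, for large $T$, $\eta_{n,T}\ge\eta_0+M'/T$ implies $c_{n,T}\ge q_0^{2T}$.

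By \citet[Lemma~3.3]{SI}, $\sqrt n(A_n-K)\dto\alpha K+XGX^\top$, where $G$ is a multiple of a GOE matrix and $\alpha$ is an independent Gaussian. This limit has full support in the symmetric operators on $\cH$. For each $M$, the event
\[
\bigl\|\sqrt n(A_n-K)+MK+P_1-P_r\bigr\|<1/2
\]
therefore has probability bounded away from zero for large $n$. On it, Weyl's inequality places the spectrum of $A_n$ in $[\nu\lambda_r,\nu\lambda_1]$, where $\nu=1-M/\sqrt n$. Hence $F_T(\eta_0/\nu,p_n)\le\|e_0\|^2q_0^{2T}$, and so $a_{n,T}\le Cq_0^{2T}$.

On the same event, the bottom cluster lies below $\lambda_r-(M\lambda_r-2)/\sqrt n$. Recall that $n^{-1/2}\ge\tau/T$. For $\eta\le\eta_0+M'/T$, the contraction factors of this cluster are thus at least $q_0+M''/T$, where $M''\to\infty$ as $M\to\infty$. For large $M$, this forces $F_T(\eta,p_n)>\|e_0\|^2q_0^{2T}$ for all such $\eta$. Therefore $\eta_{n,T}>\eta_0+M'/T$. We conclude that $c_{n,T}\ge a_{n,T}/C$ with probability bounded away from zero.\qed

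\subsection{Proof of Proposition~\ref{prop:repeated}(b)}

We use Steps 1 and 2 of Appendix~\ref{app:small}. Put $u_r=P_r\bar y/\|P_r\bar y\|$. Let $\cS\ne\{0\}$ be the orthogonal complement of $u_r$ in $\range(P_r)$, and fix a unit vector $u\in\cS$.

\paragraph{Step 1: symmetry at infinite width.}
Let $O$ be an orthogonal matrix commuting with $K$. Then $OX=X\tilde O$ for some orthogonal $\tilde O$. Rotation invariance of $W_0$ implies that replacing $y$ by $Oy$ replaces $e_t$ by $Oe_t$ and $\bar K$ by $O\bar KO^\top$.

Apply this to the matrices $O$ that fix $\cS^\perp$ pointwise. We find that $e_t\perp\cS$, and that $\bar K$ acts on $\cS$ as the scalar $\Lambda_s=u^\top\bar Ku$. On $\cS^\perp$, the eigenvalue $\lambda_r$ of $K$ is simple. The corresponding eigenvalue of $\bar K$ is $\Lambda_a=u_r^\top\bar Ku_r+O(\eps^4)$, and $\xi_r$ is an eigenvector for it. Both $\Lambda_s$ and $\Lambda_a$ are holomorphic in $\eta$ and equal $\lambda_r+O(\eps^2)$.

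\paragraph{Step 2: the eigenvalue splits.}
The operator $\bar K$ is holomorphic in $y$, and $\bar K-K=O(\|y\|^2)$. So
\[
u_r^\top\bar Ku_r-u^\top\bar Ku=Q(y)+O(\|y\|^3)
\]
for a quadratic form $Q$, uniformly in $\eta\in\cI'$. Write $\bar y=P_r\bar y+y'$. The reflection of $u_r$ shows that $Q$ has no cross term between $u_r$ and $y'$. The exchange of $u_r$ and $u$ shows that $Q(y')=0$. Hence $Q(\bar y)=\|P_r\bar y\|^2Q(u_r)$.

To bound $Q(u_r)$, take $y=\eps u_r$. Rotate the input coordinates so that $\sh_0[u_r]=\sigma\sz_1$ and $\sh_0[u]=\sigma\sz_2$, where $\sigma=\sqrt{\lambda_r/L}$. By symmetry, $e_t$ is a multiple of $u_r$. For small $\eps$ this multiple stays negative, by \eqref{eq:stable} and $1-\eta\lambda_r/m>0$. Induction using \eqref{eq:positive} now shows that the coefficients of $D_t$ are nonnegative and nondecreasing in $t$, and involve only the seeds $0$ and $1$.

Write $|\xi|^2=\gamma_\infty(\xi,\xi)$. By \eqref{eq:positive} again, $\sh_\ell[u]$ never changes, and at all times
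\[
|\sh_\ell[u]|^2=\sigma^2\le|\sh_\ell[u_r]|^2,\qquad|\sg_\ell|^2\ge1 .
\]
The first step adds $(\eta\eps\sigma^2/m)\sg_1^{(0)}$ to $\sh_1[u_r]$. From then on, $|\sh_1[u_r]|^2\ge\sigma^2+(\eta\eps\sigma^2/m)^2$. Since $L\ge2$, this quantity occurs in \eqref{eq:kernel}, and so $Q(u_r)\ge(\eta\sigma^2/m)^2$. Returning to $y=\eps\bar y$, we obtain constants independent of $\eps$ such that
\begin{equation}\label{eq:split}
c\eps^2\le\Lambda_a-\Lambda_s\le C\eps^2\qquad\text{on }\cI'.
\end{equation}

\paragraph{Step 3: finite width excites $\cS$.}
Let $\Pi_s$ be the spectral projector of $A$ for its eigenvalues near $\Lambda_s$. By \eqref{eq:split}, it is holomorphic near $\cI'\times\{\gamma_\infty\}$, and $\Pi_s\xi_r=0$ at $\gamma_\infty$. Let a dot denote $\partial_\gamma(\cdot)[\Gamma]$ at $\gamma_\infty$. The delta method gives $\sqrt n\,(\Pi_s\xi_r)(\cdot,\gamma_n)\dto Z$ in $C^1(\cI')$, where $Z=\Pi_s\dot\xi_r+\dot\Pi_s\xi_r$. Differentiating $\Pi_s^2=\Pi_s$ and $\Pi_sA=A\Pi_s$ gives
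\[
\dot\Pi_s\xi_r=-(\Lambda_a-\Lambda_s)^{-1}\Pi_s\dot A\xi_r .
\]
Also $\|\dot\xi_r\|\le C\|\Gamma\|$, uniformly in $\eps$. By \eqref{eq:smallexp} and \eqref{eq:split}, uniformly on $\cI'$,
\[
\eps^{-1}(\Lambda_a-\Lambda_s)\,u^\top Z=\|P_r\bar y\|\,u^\top\Xi u_r+O(\eps\|\Gamma\|).
\]
Applying (R4) to $(u_r\pm u)/\sqrt2$ shows that $u^\top\Xi u_r$ has positive variance. So for small $\eps$, the function $Z$ has no zero on $\cI'$ with probability at least $3/4$.

Fix such an $\eps$; constants may now depend on it. Put $\alpha_s=\|(\Pi_s\xi_r)(\cdot,\gamma_n)\|^2$. There is an event of probability at least $1/2-o(1)$ on which
\begin{equation}\label{eq:event}
c/n\le\alpha_s\le C/n,\qquad|\partial_\eta\log\alpha_s|\le C\quad\text{on }\cI',\qquad\|\gamma_n-\gamma_\infty\|\le C/\sqrt n .
\end{equation}

\paragraph{Step 4: the optimizers separate.}
Work on this event. Define the deterministic functions
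\[
\mu_1=\eta\Lambda_1/m-1,\qquad\mu_a=1-\eta\Lambda_a/m,\qquad\mu_s=1-\eta\Lambda_s/m .
\]
Let $\alpha_1=\|\xi_1\|^2$ and $\alpha_a=\|\xi_r\|^2$, both at $\gamma_\infty$, and put $F_j=\alpha_j\mu_j^{2T}$ for $j\in\{1,a,s\}$. Finite width moves the eigenvalues of $B$ by $O(n^{-1/2})=o(1/T)$. So \eqref{eq:normal} gives, uniformly on $\cI'$,
\[
E_T(\cdot,\gamma_\infty)=(1+o(1))(F_1+F_a),\qquad E_T(\cdot,\gamma_n)=(1+o(1))(F_1+F_a+F_s).
\]
On $\cI'$, the function $\mu_1$ has positive derivative, while $\mu_a<\mu_s$ have negative derivatives. Thus $\mu_1$ crosses $\mu_a$ and $\mu_s$ at points $\eta_a<\eta_s$, both equal to $\eta_0+O(\eps^2)$. By (H3), both optimizers lie in $\cI'$ for large $n$. At infinite width, $\eta_{\infty,T}\to\eta_a$ and $\Delta_{\infty,T}=O(\mu_1(\eta_a)^{2T})$.

At finite width, $E_T(\eta_s,\gamma_n)=O(\mu_s(\eta_s)^{2T})$. Let $\bar\eta=(\eta_a+\eta_s)/2$. For $\eta\le\bar\eta$, we have $F_s\ge cn^{-1}\mu_s(\bar\eta)^{2T}$. This is of larger order than $\mu_s(\eta_s)^{2T}$ when $T\ge C\log n$ with $C$ large. For $\eta\ge\eta_0+\delta/2$, the term $F_1$ is also of larger order. Hence
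\[
\bar\eta\le\eta_{n,T}\le\eta_0+\delta/2,
\]
and $b_{n,T}\ge(\eta_s-\eta_a)/4$ for large $n$.

Finally, compare $\eta_{n,T}$ with $\eta_{n,T}+1/T\in\cI'$. By \eqref{eq:event}, this shift multiplies $F_a+F_s$ by at most $1-c$, and multiplies $F_1$ by at most $C$. Optimality therefore forces $F_a+F_s\le CF_1$ at $\eta_{n,T}$. Since $\eta_{n,T}\ge\bar\eta>\eta_a$, we also have $\Delta_{\infty,T}=o(F_1(\eta_{n,T}))$. It follows that $a_{n,T}\le CF_1(\eta_{n,T})$ and $c_{n,T}\ge cF_1(\eta_{n,T})$.\qed

\end{document}
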